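# Small-Paced Self-Training without Rademacher Complexity: An Add-One Proof of the Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a simpler proof of the main theorem of Xie, Sun and Li on small-paced self-training. The theorem bounds the error of a ramp loss minimizer that is trained on noisy pseudo labels and tested after a small Wasserstein shift. Its known proof rests on Rademacher complexity, and hence on symmetrization and the contraction lemma. We replace these by one observation about the classifier that overfits a sample the most: its margin at a point cannot decrease when that point is added to the sample. For a sample of Poisson size, this reduces uniform convergence to the variance of a sum of vectors. We recover the theorem with its original constants, under a second moment condition only and with an unrestricted intercept.

## 1 Introduction

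Self-training fits a classifier to labels produced by earlier classifiers, and then uses it to label more data. Xie, Sun and Li [1] apply it to labeled and unlabeled distributions with disjoint supports, by advancing through steps that are short in Wasserstein distance. Their main theorem [1, Theorem 3.5], which builds on Kumar, Ma and Liang [2], bounds the error made in one step.

That error comes from the shift, the incorrect pseudo labels, and the finite sample. The first two are handled by a pointwise inequality, so the difficulty lies in the third. The ramp loss is not convex, and the bound has to be free of the dimension. At this point [1] invokes Rademacher theory. Written out, that argument introduces a second sample, inserts random signs, and removes the loss function one coordinate at a time by the contraction lemma [3, 4].

In this paper, we remove the loss function in a single step, with no random signs and no induction. We use the fact that the ramp loss is monotone, which the contraction lemma ignores. We make two contributions:

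1. We prove a short comparison between the deviations of losses and those of margins (Lemma 3.1), and deduce the main theorem of [1] from it (Theorem 3.3). No lemma of [1] and no generalization bound is assumed.
2. We cover the whole model class of [1, 2], in which the intercept is unregularized. The complexity estimate quoted in [1, Appendix B.1] holds for models without an intercept.

## 2 Problem Setup

Let $P$ and $Q$ be distributions on $\mathbb{R}^d\times\{+1,-1\}$. Let $(X,Y)\sim P$, let $Y'\in\{+1,-1\}$ be a pseudo label defined jointly with $(X,Y)$, and let $P'$ be the law of $(X,Y')$. The training set $D=(Z_1,\dots,Z_n)$ is drawn i.i.d. from $P'$. The models and the ramp loss are

$$\mathcal F=\{f(x)=w^\top x+b:\ \|w\|\le R,\ b\in\mathbb R\},\qquad \ell(t)=\min(\max(1-t,0),1),$$

where $\|\cdot\|$ is the Euclidean norm. We write $L(f,P)$, $L(f,P')$ and $L(f,D)$ for the mean of $\ell(yf(x))$ over $P$, $P'$ and $D$. The target error is $Err(f,Q)=Q(yf(x)\le 0)$.

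**Definition 2.1** (Shift). The distance $\rho(P,Q)$ is the infimum of the numbers $\rho'$ with the following property. For each class $y$, some measurable map $T_y$ pushes $P_{X|Y=y}$ forward to $Q_{X|Y=y}$ and satisfies $\sup_x\|T_y(x)-x\|\le\rho'$.

**Assumption 2.2** (Small shift). $P$ and $Q$ have equal class priors, and $\rho=\rho(P,Q)<1/R$.

**Assumption 2.3** (Data and pseudo labels). $\mathbb E\|X\|^2\le B^2$ and $\Pr(Y\ne Y')\le\epsilon$.

**Assumption 2.4** (Separation). A fixed $f^*\in\mathcal F$ satisfies $L(f^*,P)\le\alpha^*$ or $L(f^*,P')\le\alpha^*$.

**Remark 2.5.** In [1], separation is imposed on the true labels in Section 3.1 and on the pseudo labels in Appendix B.4. Assumption 2.4 admits both. The losses under the two labels agree when $Y=Y'$ and differ by at most $1$ otherwise, so in either case

$$L(f^*,P')\le\alpha^*+\epsilon. \tag{1}$$

## 3 The Add-One Argument

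### 3.1 Poisson Sampling Framework

**Poisson sample.** Extend $D$ to an i.i.d. sequence $Z_1,Z_2,\dots$, and let $N$ be an independent Poisson variable with mean $n$. Let $S$ be the multiset $\{Z_1,\dots,Z_N\}$, and write $S+z$ for $S$ with the point $z$ added. For an integrable scalar or vector function $h$ of $z=(x,y)$, put

$$\Delta h=\sum_{i\le N}h(Z_i)-n\int h\,dP'.$$

Then $\mathbb E\,\Delta h=0$. If $h$ is square integrable, conditioning on $N$ and using $\mathbb EN=\operatorname{Var}N=n$ gives

$$\mathbb E\|\Delta h\|^2=n\int\|h\|^2\,dP'. \tag{2}$$

**Adding a point.** Let $Z\sim P'$ be independent of $S$. If $F$ is measurable and $|F(S,z)|$ is bounded by an integrable function of $z$, then

$$\mathbb E\sum_{i\le N}F(S,Z_i)=n\,\mathbb E\,F(S+Z,Z). \tag{3}$$

This is the Mecke equation [5, Theorem 4.1]. To verify it, note that by symmetry the left side equals $\sum_{k\ge1} k\Pr(N=k)\,\mathbb E F(\{Z_1,\dots,Z_k\},Z_k)$, and that $k\Pr(N=k)=n\Pr(N=k-1)$.

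**Quoted facts.** We use three textbook facts without proof. The last two are needed only for the intercept.

1. McDiarmid's inequality [6]: if $W$ is a function of $n$ independent variables, and changing any one of them changes $W$ by at most $c$, then $\Pr(W>\mathbb EW+t)\le e^{-2t^2/(nc^2)}$ for $t\ge 0$.
2. The restrictions of $S$ to disjoint measurable sets are independent [5].
3. Doob's inequality [7]: a right-continuous martingale satisfies $\mathbb E\sup_t M_t^2\le4\sup_t\mathbb EM_t^2$.

### 3.2 Theoretical Analysis

Two lemmas lead to the main result, Theorem 3.3.

**Lemma 3.1** (Add-one comparison). *For every finite nonempty family $\mathcal G$ of $P'$-integrable real functions,*

$$\mathbb E\max_{g\in\mathcal G}\,[-\Delta(\ell\circ g)]\le\mathbb E\max_{g\in\mathcal G}\Delta g .$$

Think of $g(z)$ as a margin, and let $g_S$ attain the maximum on the left. Adding $z$ to $S$ cannot lower $g_S(z)$, so it cannot lower $g_S(z)+\ell(g_S(z))$ either. By (3), the expected deficit of $g_S$ in loss is therefore at most its expected surplus in margin. Appendix A.1 has the proof.

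**Lemma 3.2.** *If $\mathbb E\|X\|^2\le B^2$, then*

$$\mathbb E\sup_{f\in\mathcal F}\,[L(f,P')-L(f,D)]\le\frac{3BR+3/2}{\sqrt n}.$$

*For the subclass with $b=0$, the bound is $(BR+1/2)/\sqrt n$.*

When $b=0$ the margins are linear in $w$, and (2) bounds the right side of Lemma 3.1 at once. A general intercept is first clipped, separately at each point, to the range in which it affects the loss. See Appendix A.2.

**Theorem 3.3.** *Let Assumptions 2.2–2.4 hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in\mathcal F$ with $L(f,D)\le L(f^*,D)$, and in particular every empirical minimizer, satisfies*

$$Err(f,Q)\le\epsilon+\frac1{1-\rho R}\left(L(f^*,P')+\frac{3BR+3/2+\sqrt{2\log(1/\delta)}}{\sqrt n}\right), \tag{4}$$

*and consequently*

$$Err(f,Q)\le\frac2{1-\rho R}\left(\alpha^*+\epsilon+\frac{4BR+\sqrt{2\log(2/\delta)}}{\sqrt n}\right). \tag{5}$$

Inequality (5) is Theorem 3.5 of [1]. Since $f$ is only compared with $f^*$, the result also applies when both are chosen under the strict constraint $\|w\|<R$. The proof appears in Appendix A.3.

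## 4 Related Work

The analysis of self-training with the ramp loss under a Wasserstein-infinity shift is due to Kumar et al. [2], and was adapted to support isolation in [1]. Our pointwise inequality (8) merges the arguments of [1, Lemmas 3.3 and 3.4], and we claim no new idea there. Wang et al. [8] improve on [2] in a different direction, the accumulation of error over many steps.

Margin bounds through Rademacher complexity go back to Koltchinskii and Panchenko [9] and Bartlett and Mendelson [10], and rely on the contraction lemma of Ledoux and Talagrand [3]. This is the simplest earlier route to the theorem that we know, and recent texts still follow it [11, Theorems 9.7 and 9.8]. It shares McDiarmid's inequality and a variance computation with our proof. Lemma 3.1 takes the place of both symmetrization and contraction, and also saves the factor $2$ of symmetrization. Our additional use of Doob's inequality is only for the unrestricted intercept, with which the linear class has infinite Rademacher complexity. Khribch and Chérief-Abdellatif [12] obtain contraction principles without symmetrization in another setting, that of centered multipliers under a tail bound.

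Poisson sample sizes are a classical device of Kac [13]. Expressing an expected generalization gap through the change of one training point is standard in stability theory [14]. The fact that adding a point cannot increase an empirical minimizer's loss at that point is the "almost positivity" property of Mukherjee et al. [15]. We apply this reasoning to the maximizer of the generalization gap, pass from its loss to its margin, and average by (3). We are not aware of an earlier appearance of this combination or of Lemma 3.1.

## 5 Conclusion

The main error bound for small-paced self-training follows from the way a maximizer responds to one added point. The comparison in Lemma 3.1 uses only that the loss is nonincreasing and 1-Lipschitz, so it holds for the hinge and logistic losses as well.

## A Proofs for Section 3.2

### A.1 Proof of Lemma 3.1

Fix an order on $\mathcal G$. For any finite multiset $S$, let $g_S$ be the first maximizer of

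$$A_S(g)=n\int\ell\circ g\,dP'-\sum_{z\in S}\ell(g(z)).$$

We claim that $g_{S+z}(z)\ge g_S(z)$ for all $S$ and $z$. Otherwise $g=g_S$ and $g'=g_{S+z}$ are distinct and $\ell(g'(z))\ge\ell(g(z))$, so

$$0\le A_{S+z}(g')-A_{S+z}(g)\le A_S(g')-A_S(g)\le0 .$$

Then both functions maximize both objectives, and each precedes the other in the order, which is impossible.

Now let $S$ be the Poisson sample. The function $\psi(t)=t+\ell(t)$ is nondecreasing, and $|\psi\circ g_S|\le1+\sum_{g\in\mathcal G}|g|$. By (3) and the claim,

$$\mathbb E\,\Delta g_S+\mathbb E\,\Delta(\ell\circ g_S)=\mathbb E\,\Delta(\psi\circ g_S)=n\,\mathbb E\big[\psi(g_{S+Z}(Z))-\psi(g_S(Z))\big]\ge0 .$$

The lemma follows, because $-\Delta(\ell\circ g_S)=\max_g[-\Delta(\ell\circ g)]$ and $\Delta g_S\le\max_g\Delta g$. □

### A.2 Proof of Lemma 3.2

Both losses are continuous in $(w,b)$, so the supremum can be taken over a countable dense set. By monotone convergence, it suffices to let $f$ range over a finite set.

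For each $f$ we will choose an integrable $g_f$ with $\ell(g_f(x,y))=\ell(yf(x))$. Since $0\le\ell\le1$,

$$n\,[L(f,P')-L(f,D)]\le-\Delta(\ell\circ g_f)+(N-n)_+ .$$

Also $\mathbb E(N-n)_+=\frac12\mathbb E|N-n|\le\frac12\sqrt n$. Lemma 3.1 therefore gives

$$n\,\mathbb E\max_f\,[L(f,P')-L(f,D)]\le\mathbb E\max_f\Delta g_f+\tfrac12\sqrt n . \tag{6}$$

**Without an intercept.** Take $g_f(x,y)=w^\top(yx)$. Then $\Delta g_f\le R\|\Delta(yx)\|$, whose mean is at most $BR\sqrt n$ by (2). Substituting into (6) proves this case.

**With an intercept.** Write $r=R\|x\|$ and $s=\operatorname{sign}b$, and take

$$g_f(x,y)=y\big(w^\top x+s\min(|b|,1+r)\big).$$

This preserves the loss. Indeed, nothing changes if $|b|\le 1+r$, and otherwise $w^\top x+b$ and $w^\top x+s(1+r)$ both have sign $s$ and absolute value at least $1$.

With $a=(|b|-1)_+$, we have

$$\min(|b|,1+r)=\min(|b|,1)+\min(a,r)=\min(|b|,1)+\int_0^1 r\,\mathbb I[r\le a/u]\,du .$$

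Put $M_t=\Delta(yr\,\mathbb I[r\le t])$ for $t\ge0$. By linearity of $\Delta$, every $f$ satisfies

$$\Delta g_f\le R\|\Delta(yx)\|+|\Delta(y)|+\sup_t|M_t| . \tag{7}$$

By (2), the first two terms have means at most $BR\sqrt n$ and $\sqrt n$, and $\mathbb EM_t^2\le nB^2R^2$. The increments of $M$ over disjoint intervals are centered and depend on restrictions of $S$ to disjoint sets, so they are independent. Hence $M$ is a right-continuous martingale, and Doob's inequality bounds the mean of the third term by $2BR\sqrt n$. Substituting (7) into (6) completes the proof. □

### A.3 Proof of Theorem 3.3

Take $\rho<\rho'<1/R$ and maps $T_y$ as in Definition 2.1. The class priors agree, so $(T_Y(X),Y)\sim Q$. For any $f\in\mathcal F$,

$$\mathbb I[Yf(T_Y(X))\le0]\le\mathbb I[Y\ne Y']+\frac{\ell(Y'f(X))}{1-\rho'R}, \tag{8}$$

because $Yf(T_Y(X))\le0$ and $Y=Y'$ together imply $Y'f(X)\le\rho'R$. Taking expectations and letting $\rho'\downarrow\rho$ gives

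$$Err(f,Q)\le\epsilon+\frac{L(f,P')}{1-\rho R}\qquad\text{for all } f\in\mathcal F. \tag{9}$$

If $L(f,D)\le L(f^*,D)$, then $L(f,P')\le L(f^*,P')+W$, where

$$W=\sup_{h\in\mathcal F}\,[L(h,P')-L(h,D)]+L(f^*,D)-L(f^*,P').$$

Changing one training point changes $W$ by at most $2/n$, and Lemma 3.2 gives $\mathbb EW\le(3BR+3/2)/\sqrt n$. Set $v=\sqrt{2\log(1/\delta)}$. By McDiarmid's inequality, $W\le(3BR+3/2+v)/\sqrt n$ with probability at least $1-\delta$. Together with (9), this proves (4).

By (1), the right side of (4) is at most

$$\frac1{1-\rho R}\left(\alpha^*+2\epsilon+\frac{3BR+3/2+v}{\sqrt n}\right).$$

Finally, $(3/2+v)^2\le 9/2+2v^2\le8\log2+4v^2=8\log(2/\delta)$. Thus $3/2+v\le2\sqrt{2\log(2/\delta)}$, and (5) follows. □
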